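# Undecidability and Hardness in Competitive Multi-period Pricing with Fixed Inventories

Claude

*Autonomous unpublished manuscript*

#### Abstract

Two sellers with fixed inventories of a perishable product compete in prices over several periods. Perakis and Sood proposed computing an equilibrium by repeated best responses, and stated conditions on demand for this to succeed. We prove two limits on results of this kind. Both hold for nonlinear demand that satisfies all of their conditions and is arbitrarily close, in value and slope, to a stationary linear demand with arbitrarily weak competition. First, with four periods and piecewise linear demand, it is undecidable whether the iteration converges from every starting policy, even when the equilibrium is unique. Second, with piecewise quadratic demand and the horizon part of the input, computing an equilibrium to exponentially small error is PPAD-hard, even when revenues are supermodular. Inverse-polynomial error is attainable in polynomial time in these markets.

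## I. Introduction

This paper examines how far the convergence theory and the algorithms for competitive pricing with fixed inventories can be taken. We use the model of Perakis and Sood [17], and begin with an example that fixes the terminology.

Two hotels sell rooms for the same annual event over several booking periods. Each year, each hotel posts the prices that would have been optimal against its rival's prices of the year before. This is the *iterative learning algorithm* of [17]. We call a market *globally convergent* if the process approaches an equilibrium from all initial prices. An analyst who knows the demand functions may ask whether the market is globally convergent. She may also ask for an equilibrium computed by any other method.

For linear demand, the experiments in [17] show geometric convergence. For general demand, Theorems 4.3 and 5.1 of [17] assert uniqueness and global convergence. The main hypothesis for convergence is that a seller's demand responds more to her own price than to her rival's. The proofs are deferred to a technical report, and a small example (Section VII) shows that the statements need further hypotheses. One might hope to replace the conditions by an exact test, or the algorithm by one that is always fast. We obtain the following results for two sellers.

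1) **There is no exact test.** Global convergence is undecidable for four periods and piecewise linear demand, even when the equilibrium is unique (Theorem 5.1). On the convergent markets, the number of iterations has no computable bound (Corollary 5.1).

2) **There is no efficient high-precision algorithm, unless PPAD is solvable in polynomial time.** With piecewise quadratic demand, an arbitrary horizon and $\epsilon$ given in binary, finding an $\epsilon$-equilibrium is PPAD-hard (Theorem 6.1). Time polynomial in $1/\epsilon$ is achievable in these markets (Proposition 6.2).

Our markets satisfy all seven conditions of [17], the products are substitutes, and cross-price sensitivity can be an arbitrarily small fraction of own-price sensitivity. The constructions use kinks or large curvature. They say nothing against the linear case.

Section II discusses earlier work, and Section III states the model. Section IV shows how small changes in demand control best responses. Sections V and VI prove the two results, and Section VII gives the example.

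## II. Literature Review

Perakis and Sood [18] extend their model to uncertain demand. Friesz et al. [9] give a fixed point algorithm in continuous time. Gallego and Hu [10] describe equilibria through the shadow prices of inventory. We know of no earlier undecidability or PPAD-hardness result for these models.

Rand [20] shows that best responses in a duopoly can be chaotic. Andrade et al. [1] prove that reachability is undecidable for replicator dynamics in matrix games. Convergence from *every* start is a different question, because one must also control the starts that encode no computation. The closest result is that of Blondel et al. [5], who prove it undecidable for continuous piecewise affine maps. We borrow their use of Hooper's theorem [12] and of an extra coordinate that ends invalid trajectories. The coding of tapes by real numbers is due to Moore [15] and Koiran et al. [14]. Unlike these authors, we cannot choose the map freely. It must be a revenue-maximizing response, and the periods interact only through one inventory constraint per seller.

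Equilibrium computation is PPAD-hard for bimatrix games [6], strongly concave games [16], and mixed strategies in two-player Blotto games [19]. Hajiaghayi and Mahdavi [11] prove hardness for network Cournot games with many firms and costs that couple individual deliveries. For concave games coupled only through each player's total, the closest results are positive. Bhaskar and Lolakapuri [4] obtain time polynomial in $\log(1/\epsilon)$ for a fixed number of players routing on parallel links. Hajiaghayi and Mahdavi [11] do so for Cournot firms with concave polynomial inverse demands, total capacities and convex costs of total output. Theorem 6.1 shows that price competition behaves differently, already with two sellers.

Supermodular games on lattices reduce to finding a Tarski fixed point, a problem in PPAD $\cap$ PLS [8]. Perakis and Sood point out that inventories destroy the lattice structure. Our hard instances have supermodular revenues, so they show what this loss costs. The reduction uses Bennett's reversible computation [3] and the packing of equations into the digits of one integer [13].

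## III. Model Formulation

There are two sellers $i\in\{1,2\}$ and $T$ periods. Seller $i$ has inventory $C_i$. In period $t$ she posts a price $p_i^t$, faces demand $h_i^t(p_i^t,p_{-i}^t)$ and sells $d_i^t$. Each demand function is continuous and is given by an explicit list of polygons, with a polynomial of degree at most two on each. All data are rational. We write $\operatorname{clip}(x;a,b)$ for the point of $[a,b]$ nearest to $x$, and $\|\cdot\|$ for the maximum norm.

### A. Best Response Policy

Given her rival's prices, seller $i$ solves

$$
\max_{\mathbf p_i,\mathbf d_i}\ \sum_t p_i^td_i^t\quad\text{such that}\quad 0\le d_i^t\le h_i^t(p_i^t,p_{-i}^t),\quad \sum_t d_i^t\le C_i,\quad p_{\min}\le p_i^t\le p_{\max}. \tag{1}
$$

The optimal prices will be unique, and we denote them by $\mathcal{BR}_i(\mathbf p_{-i})$. The learning algorithm (Algorithm 1 of [17]) repeats the update

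$$
(\mathbf p_1,\mathbf p_2)\leftarrow(\mathcal{BR}_1(\mathbf p_2),\mathcal{BR}_2(\mathbf p_1)).
$$

### B. Market Equilibrium Model

**Definition 3.1:** A pair of feasible policies is an *$\epsilon$-equilibrium* if each seller's revenue is within $\epsilon$ of her optimal value in (1). An *equilibrium* is a $0$-equilibrium.

Conditions 4.1–4.4 of [17] require bounded prices, demand that is concave and strictly decreasing in the seller's own price, and strict monotonicity of $-\mathbf h$. Conditions 5.1–5.3 require that $-\mathbf h_i$ be $\mathcal A$-strongly monotone in $\mathbf p_i$ and $\mathcal L$-Lipschitz in $\mathbf p_{-i}$, with $\mathcal A>\mathcal L$.

## IV. Analysis of Best Responses

Fix any rationals $0<\theta\le1/2$ and $0<\kappa\le\theta/50$. The first measures the strength of competition and the second the distance from linearity. All our markets satisfy the following condition.

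**Condition 4.1 (nearly linear market):** Prices lie in $[3,5]$ and $C_1=C_2=3T$. With $q_i=p_i-4$,

$$
h_i^t=3-q_i+\theta q_{-i}-e_i^t(q_i,q_{-i}),
$$

where $e_i^t$ is convex in $q_i$, is $\kappa$-Lipschitz in each argument, and satisfies $|e_i^t|\le\kappa$.

Such demand is positive and increases with the rival's price. It meets all the conditions of [17], with $\mathcal A=1-\kappa$ and $\mathcal L=\theta+\kappa$. In particular, $-\mathbf h$ is strongly monotone with parameter $1-\theta-2\kappa$.

### A. The Shadow Price of Inventory

**Lemma 4.1:** In a nearly linear market, fix the rival's prices and drop the index $i$. Problem (1) has a unique solution $(\hat{\mathbf p},\hat{\mathbf d})$. It has $\hat d^t=h^t(\hat p^t)$ and $\sum_t\hat d^t=3T$. For some $\ell\in[0,2]$, every $\hat p^t$ is an interior maximizer of $(p-\ell)h^t(p)$. A feasible policy with prices $\mathbf p$ loses at least $\frac12\|\mathbf p-\hat{\mathbf p}\|_2^2$ in revenue.

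**Proof:** Let $\ell\in[0,2]$. Since $h^t$ is concave with slopes at most $-1+\kappa$, the function $(p-\ell)h^t(p)+p^2/2$ is concave. So $(p-\ell)h^t(p)$ has a unique maximizer, which is continuous in $\ell$.

The one-sided derivatives of $(p-\ell)h^t(p)$ are within $6\kappa$ of $\ell-1-2q+\theta q_{-i}^t$. The maximizer is therefore interior, and its demand is within $4\kappa$ of $3+(1-\ell+\theta q^t_{-i})/2$. This demand exceeds $3$ at $\ell=0$ and is below $3$ at $\ell=2$. Choose $\ell$ so that total demand is $3T$, and let $\hat{\mathbf p}$ be the vector of maximizers. Every feasible policy satisfies

$$
\sum_tp^td^t\le3T\ell+\sum_t(p^t-\ell)h^t(p^t)\le\sum_t\hat p^th^t(\hat p^t)-\tfrac12\|\mathbf p-\hat{\mathbf p}\|_2^2. \tag{2}
$$

All the claims follow. $\square$

### B. Prescribing Marginal Revenue

On a narrow range of prices, a small change in the slope of demand dominates marginal revenue. Both constructions use this effect.

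**Definition 4.1:** A *template* consists of numbers $R,X\ge1$ and Lipschitz, piecewise quadratic functions $\Phi_i^t:\mathbb R^2\to\mathbb R$. Each $\Phi_i^t(x,y)$ is convex in $x$, with slope $R$ for $x>X$ and slope $-R$ for $x<-X$, and $\Phi_i^t(0,\cdot)$ is bounded. Its *market at scale $\delta$* has

$$
e_i^t=\delta^5\,\Phi_i^t(q_i/\delta^3,\ q_{-i}/\delta^3).
$$

We call $q_i^t/\delta^3$ a *scaled price*.

Constants in $O(\cdot)$ estimates involving $\delta$ are polynomial in $T,R,X$ and the bounds and Lipschitz constants of the construction. They do not depend on $\delta$. We always take $\delta$ small enough for these errors to meet the stated tolerances. The values and slopes of $e_i^t$ are $O(\delta^2)$, so the market is nearly linear.

**Lemma 4.2:** Let $x=(x_t)$ be either seller's scaled best response to the scaled prices $y=(y_t)$, and let $\Phi^t$ be her template functions. Then

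$$
\sum_t\big(x_t-\theta y_t+\delta^2\Phi^t(x_t,y_t)\big)=0, \tag{3}
$$

$$
\|x\|\le\max\{X,\tfrac34\|y\|\}. \tag{4}
$$

If $\|y\|\le2X$, there is a number $\lambda$ such that, for every $t$, the function $\Phi^t(\cdot,y_t)$ has a subgradient $\lambda+O(\delta)$ at $x_t$.

**Proof:** Equation (3) says that total demand is $3T$. The first-order condition in Lemma 4.1 gives subgradients $G_t\in[-R,R]$ with

$$
\frac{\ell-1}{\delta^3}=2x_t-\theta y_t+\frac{4-\ell}{\delta}\,G_t+\delta^2(\Phi^t+x_tG_t). \tag{5}
$$

Suppose $x_t=\|x\|>X$, so that $G_t=R$. Choose a period $t'$ whose term in (3) is nonpositive. Comparing (5) for $t$ and $t'$, and using $G_{t'}\le R$, gives

$$
2x_t-\theta y_t\le2x_{t'}-\theta y_{t'}+O(\delta^2)\|x\|\le\theta y_{t'}+O(\delta^2)\|x\|.
$$

Hence $\|x\|\le\frac34\|y\|$. The case $x_t=-\|x\|$ is symmetric, which proves (4). The last claim follows from (5) with $\lambda=(\ell-1)/(\delta^2(4-\ell))$. $\square$

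In particular, if $\lambda$ lies well between the two slopes at a kink, the best response is *exactly* at that kink.

## V. Convergence of the Iterative Learning Algorithm

A Turing machine is *mortal* if it halts from every state and every infinite tape content. Hooper [12] proved that mortality is undecidable. We construct a market that is globally convergent exactly when a given machine is mortal.

Periods 1 and 2 hold the two halves of the tape, and seller 1's shadow price tells both which instruction to execute. Seller 2 checks the result. An invalid price changes her sales, and her inventory constraint then raises her price in period 3. This rise grows until it erases the tape. Period 4 absorbs seller 1's remaining inventory.

### A. Construction of the Market

View the machine as having states $0,\dots,S-1$ and two infinite stacks over the symbols $0,\dots,n-1$. A step reads the state $s$ and the top symbols $a,b$. It either halts, or moves to a state $s'$ and replaces $a,b$ by words $\alpha,\beta$, possibly empty. By adding a parity bit to the state, we may assume $s'\ne s$. Put

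$$
N=Sn^2,\qquad D=32S,\qquad B=4DN,\qquad R=X=6B.
$$

Let $\pi_a(r)=(2a+r)/(2n)$ for $r\in[0,1]$. These maps have disjoint images. For a word $\alpha=a_1\cdots a_k$, let $\pi_\alpha=\pi_{a_1}\circ\dots\circ\pi_{a_k}$. The *code* of a stack $a_1a_2\cdots$ is the point common to all the intervals $\pi_{a_1\cdots a_k}([0,1])$.

Conversely, every point of $[0,1]$ *decodes* to a stack. The point $\pi_a(r)$ decodes to $a$ followed by the stack of $r$. A point outside all the images decodes to $000\cdots$.

The *legal* scaled prices in periods 1 and 2 are, respectively,

$$
Dj+2s+\pi_a(r)\qquad\text{and}\qquad Dj+\pi_b(r),
$$

where $j$ is an integer with $|j|\le3N$ and $r\in[0,1]$. We call $r$ the *remainder*. Their *labels* are $c_1=1+n(ns+a)$ and $c_2=b$. Thus $c_1+c_2\in\{1,\dots,N\}$ numbers the triples $(s,a,b)$.

The legal prices of period $t$ form a finite union $K_t$ of disjoint closed intervals. Let $\operatorname{err}_t(x)=\min\{1,\operatorname{dist}(x,K_t)\}$ for $t=1,2$, and let $\operatorname{err}_4=0$.

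If triple $k$ leads to $(s',\alpha,\beta)$, put $o_k^1(r)=2s'+\pi_\alpha(r)$ and $o_k^2(r)=\pi_\beta(r)$. If it halts, put $o_k^1=o_k^2=-1$. For $x\in K_t$ with label $c$ and remainder $r$, define

$$
\gamma_k^t(\theta x)=D(k-3c)+o_k^t(r),\qquad k=1,\dots,N.
$$

Extend $\gamma_k^t$ linearly between the intervals of $\theta K_t$ and by constants beyond them. Put $\gamma_0^t=-B$. Since $|o_k^t|\le2S$, we have $\gamma_0^t<\gamma_1^t<\dots<\gamma_N^t<B$ everywhere.

Let $m_{-1}=-R$, $m_N=R$, and $m_k=D(k+\frac12)$ for $0\le k<N$. Let $H(x)=\sum_{k=0}^{R-1}(|x|-k)^+$. Every subgradient of $H$ at $x$ is within $1$ of $\operatorname{clip}(x;-R,R)$. With $x$ for seller 1 and $y$ for seller 2, the template is

$$
\begin{aligned}
\Phi_1^t(x,y)&=-Rx+\sum_{k=0}^N(m_k-m_{k-1})\,(x-\gamma_k^t(y))^+ &&(t=1,2),\\
\Phi_1^3(x,y)&=R\,|x-\operatorname{clip}(4y/\theta;0,3B)|,\\
\Phi_1^4(x,y)&=H(x),\\
\Phi_2^t(y,x)&=R\,|y-\theta\operatorname{clip}(x;-R,R)+\operatorname{err}_t(x)| &&(t=1,2,4),\\
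\Phi_2^3(y,x)&=H(y).
\end{aligned}
$$

Its market has piecewise linear demand and is computable from the machine.

### B. Analysis of the Iteration

A *round* takes seller 1's scaled prices $x$ to seller 2's response $y$, and then to seller 1's response $x'$. Call a vector *settled* if its norm is at most $R$ and the sum of its entries lies in $[-1,1]$.

By (4), the norms along any sequence of rounds are eventually at most $R$. Then (3) gives $\sum y_t=\theta\sum x_t+O(\delta^2)$, and likewise for $x'$. So every sequence eventually becomes settled, and responses to settled vectors are settled.

**Lemma 5.1:** Let $x$ be settled. Then $0\le x_3'\le3B$, and the following hold.

(a) If $x_3\ge0$, then $x_3'\ge\min\{3B,\ 2x_3+\operatorname{err}_1(x_1)+\operatorname{err}_2(x_2)\}$.

(b) If $x_3'=3B$, then $x_1'=x_2'=-B$.

(c) Suppose $x_3=0$ and $x_1,x_2$ are legal, with labels $c_t$ and remainders $r_t$. Put $k=c_1+c_2$. Then $x_3'=0$, and $x_t'=D(k-3c_t)+o_k^t(r_t)$ for $t=1,2$.

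**Proof:** Apply Lemma 4.2 to seller 2. If $\lambda\ge R-1$, then $y_3\ge R-3$ and her other prices are at or above their kinks. This gives $\sum(y_t-\theta x_t)\ge R/2-5$, contradicting (3). The case $\lambda\le1-R$ is excluded in the same way. So she prices at the kinks of periods 1, 2 and 4, where $\Phi_2^t$ vanishes. With (3), we obtain

$$
\begin{aligned}
y_t&=\theta x_t-\operatorname{err}_t(x_t)\qquad(t=1,2,4),\\
y_3+\delta^2H(y_3)&=\theta x_3+\operatorname{err}_1(x_1)+\operatorname{err}_2(x_2).
\end{aligned} \tag{6}
$$

Now let $\lambda$ belong to seller 1, and recall that $|\sum x_t'|\le1$. If $\lambda\ge R-1$, the sum is at least $R-3-2B$. If $\lambda\le1-R$, it is at most $3-R+5B$. Both are impossible. Hence

$$
x_3'=\operatorname{clip}(4y_3/\theta;0,3B),\qquad |x_1'|,|x_2'|\le B.
$$

It follows that $|x_4'|<R$, and so $|\lambda-x_4'|\le2$.

The function $y+\delta^2H(y)$ is strictly increasing, vanishes at $0$, and is at most $2y$ for $y\ge0$. Thus (6) gives (a).

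In case (b), $\lambda\le x_4'+2\le3-B<0$. This places $x_1'$ and $x_2'$ at their lowest kinks.

In case (c), equation (6) gives $y_3=0$, so $x_3'=0$. It also gives $y_t=\theta x_t$ for $t=1,2$. Therefore $\gamma_k^1(y_1)+\gamma_k^2(y_2)$ is within $4S$ of $-Dk$. If $\lambda\ge Dk+D/4$, then $x_t'\ge\gamma_k^t(y_t)$ for $t=1,2$, and

$$
\sum_tx_t'\ge D/4-2-4S\ge2,
$$

a contradiction. The case $\lambda\le Dk-D/4$ is symmetric. So $|\lambda-Dk|<D/4$, which forces $x_t'=\gamma_k^t(y_t)$. $\square$

**Theorem 5.1:** Global convergence is undecidable for nearly linear markets with two sellers, four periods and piecewise linear demand. This holds even if the market is promised to have exactly one equilibrium.

**Proof:** Call a sequence of rounds *faithful* if each of its vectors $x$ is settled, has $x_3=0$, and has $x_1,x_2$ legal.

Consider a sequence with no faithful tail. By Lemma 5.1(a), $x_3$ eventually becomes positive. It then at least doubles in each round until it reaches $3B$. By (b), the sequence enters and stays in the segment

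$$
\{(-B,-B,3B,x_4):\ |x_4+B|\le1\}.
$$

On this segment, (6) shows that $y_1,y_2,y_3$ are constant and $y_4=\theta x_4$. Equation (3) becomes

$$
x_4'+\delta^2H(x_4')=\theta^2x_4+\text{constant}.
$$

So a round is a contraction of the segment. All sequences with no faithful tail converge to its unique fixed point $x^*$.

Next consider an infinite faithful sequence. By (c), it never meets a halting triple, since $Dj-1$ is illegal. Each round therefore performs one machine step on the decoded configuration, and the machine is not mortal. The state changes at each step, so $x_1$ moves by at least $1$ in every round. Such a sequence neither converges nor is constant. Hence $x^*$ is the only fixed point of a round, and the equilibrium is unique.

Conversely, suppose some configuration with state $s$ runs forever. Let its stacks have codes $z_1,z_2$, and start from

$$
x=(2s+z_1,\ z_2,\ 0,\ -2s-z_1-z_2). \tag{7}
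$$

A step maps codes to codes, so (c) shows that this sequence is faithful.

Finally, seller 1's even iterates in the learning algorithm form a sequence of rounds, and so do her odd iterates. Seller 2's iterates are eventually given by (6). The market is thus globally convergent exactly when the machine is mortal. $\square$

Knowing that a market converges does not tell us how long to wait.

**Corollary 5.1:** On the globally convergent markets of Theorem 5.1, no computable function of the market and $\epsilon$ bounds the number of iterations after which the prices, from every start, stay within $\epsilon$ of equilibrium.

**Proof:** A run of $k$ steps gives, through (7), $k$ consecutive rounds that each move a price by at least $\delta^3$. A computable bound at $\epsilon=\delta^3/3$ would therefore bound the length of every run of a mortal machine. Whether a longer run exists can be checked by enumerating finitely many tape segments. This would decide mortality. $\square$

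## VI. Computation of Market Equilibrium Prices

We now consider arbitrary algorithms. Auxiliary notation is independent of Section V.

An instance of End-of-Line consists of circuits $\mathsf S,\mathsf P:\{0,1\}^n\to\{0,1\}^n$ with $\mathsf P(0)=0\ne\mathsf S(0)$. A solution is a string $a$ with $\mathsf P(\mathsf S(a))\ne a$, or a string $a\ne0$ with $\mathsf S(\mathsf P(a))\ne a$. This problem is PPAD-complete [7]. Let $N$ count the inputs and gates.

We first reduce it to a path problem governed by a single weighted sum. We then express that problem by equations with two shared unknowns. These unknowns become the two shadow prices.

### A. A Path Problem with One Checksum

**Definition 6.1:** A *checksum instance* consists of nonzero integers $w_1,\dots,w_m$, an explicitly listed set of integers $Q\ni0$, and maps $J^+,J^-:Q\to\{0,\dots,m\}$ with $J^-(0)=0$.

A *node* is a vector $\xi\in\{0,1\}^m$ with $w\cdot\xi\in Q$. It is *matched on side $\pm$* if $j=J^\pm(w\cdot\xi)$ is nonzero and flipping bit $j$ gives a node $\xi'$ with $J^\pm(w\cdot\xi')=j$. A *solution* is a node unmatched on side $+$, or a nonzero node unmatched on side $-$.

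**Proposition 6.1:** End-of-Line reduces in polynomial time to the checksum problem, with $m$, $|Q|$ and $\log|w_j|$ all $O(N)$.

**Proof:** *Step 1: a reversible program.* We may assume that fan-in and fan-out are at most two and that output gates feed no other gate. Take registers $\mathsf X,\mathsf Y$ and a Boolean variable for each inner gate. Circuit $\mathsf S$ reads $\mathsf X$ and writes $\mathsf Y$. Circuit $\mathsf P$ reads $\mathsf Y$ and writes $\mathsf X$.

The program maintains a set of *active* equations. Initially these say that every variable outside $\mathsf X$ is zero. To *compute* a variable $z$, replace the equation $z=0$ by its gate equation, and add the gate's value to $z$ modulo 2. To *erase* $z$, do the reverse. Both operations are bijections between solution sets, provided no other active equation involves $z$. This is so throughout the following cycle, which treats one variable or equation at a time.

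1) Compute the gates of $\mathsf S$, including $\mathsf Y$, and then the inner gates of $\mathsf P$.
2) Activate the output equations of $\mathsf P$, changing no variable.
3) Deactivate the output equations of $\mathsf S$, changing no variable.
4) Erase the inner gates of $\mathsf S$, then $\mathsf X$, then the inner gates of $\mathsf P$. Gates are erased in reverse order.
5) For each $l$, compute $\mathsf X_l$ and erase $\mathsf Y_l$, using the equation $\mathsf X_l=\mathsf Y_l$.

A *vertex* is a time $k$ in the cycle together with an assignment satisfying the equations active at that time. An arc joins it to the result of operation $k$ if that result is a vertex. In- and out-degrees are at most one.

A vertex can lack a successor only in stage 2, and then $\mathsf P(\mathsf S(\mathsf X))\ne\mathsf X$. It can lack a predecessor only in stage 3, and then $\mathsf S(\mathsf P(\mathsf Y))\ne\mathsf Y$. In stage 3 the assignment is determined by $\mathsf Y$. So exactly one source has $\mathsf Y=0$: it follows the deactivation for the last nonzero bit of $\mathsf S(0)$. Call it the trivial source. Every other source, and every sink, solves End-of-Line.

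*Step 2: linear equations.* Write each equation as $O(1)$ clauses with at most three literals. Give each clause two slack bits $z',z''$. Require its number of true literals, minus $z'+2z''$, to equal $1$ when the clause is active and $0$ otherwise. Vertices at time $k$ then correspond bijectively to the binary solutions of a system $M\zeta=b_k$, where $M$ does not depend on $k$.

Let $\Sigma_k$ contain the variables of operation $k$. Add the slack bits of each clause that changes status or contains the variable being written. Then $1\le|\Sigma_k|=O(1)$.

A *rule* at time $k$ is a pair $(\alpha,\beta)$ of patterns on $\Sigma_k$ that follows operation $k$ on the non-slack variables and satisfies $M(\beta-\alpha)=b_{k+1}-b_k$. Here patterns are extended by zeros. Either pattern of a rule determines the other. The arcs are exactly the applications of rules to vertices.

*Step 3: single flips.* Replace each bit of $\zeta$ by a block of four bits. Add one control bit for each time and one for each rule. Represent the vertex $(k,\zeta)$ by constant blocks with values $\zeta$, with only the control bit of time $k$ set.

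Attach two paths to this state. The *outgoing* path flips the fourth bit of each block of $\Sigma_k$, in a fixed order. The *incoming* path flips the third bit of each block of $\Sigma_{k-1}$, and is directed towards the vertex.

For each arc, join the far end of its tail's outgoing path to the far end of its head's incoming path by a *bridge*. The bridge sets the rule bit and updates the two time bits. It then moves each block of $\Sigma_k$ to its target along a fixed simple path of nonconstant patterns, and finally clears the rule bit. Such paths exist because the nonconstant patterns form a connected subgraph of the four-dimensional cube.

The *position* of a state on a bridge is its rule and step number. The position of any other state is its time, together with its nonconstant blocks and their contents. There are $O(N)$ positions. Each is identified by its control bits and nonconstant blocks, and undoing its flips recovers the vertex. So the states constructed are distinct. The position also determines the next flip and the previous flip, if they exist, and the parity of the number of ones.

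*Step 4: one checksum.* The *signature* of any binary state lists

- its control bits,
- the differences between the first bit of each block and the other three, and
- the product of $M$ with the vector of first bits.

States at one position share a signature, which can be computed from the position. Conversely, any state with that signature has the prescribed control bits and nonconstant blocks, since a nonzero difference reveals the whole block. Its other blocks are constant. Undoing the flips gives a solution of $M\zeta=b_k$, so the state does occupy that position.

The signature is linear in the state, with entries in $[-9,9]$. Reading it as digits in base $20$ gives a checksum $w\cdot\xi$ that separates signatures. Each $w_j$ is nonzero, because every flip changes the signature. Let $Q$ be the set of checksums of positions.

Let $\xi^0$ be the far end of the trivial source's incoming path. At positions with the parity of $\xi^0$, let $J^+$ name the next flip and $J^-$ the previous one. At the other positions exchange these roles. A missing flip is recorded as $0$. The two ends of an edge then name it on the same side, so unmatched nodes arise only from sources and sinks.

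Finally, complement the coordinates in which $\xi^0$ has a one. This changes signs in $w$, translates $Q$, and moves $\xi^0$ to $0$. $\square$

### B. A System with Two Shared Unknowns

Given a checksum instance, put $T=m+3$ and

$$
\sigma_j=\operatorname{sign}w_j,\quad W=\sum_j|w_j|,\quad\Omega_j=10^jW,\quad U=10^{m+1}W,\quad\rho=\frac1{100TU},\quad\eta=\frac\rho{100}.
$$

We may assume $Q\subseteq[-W,W]$. Put $V=11m+3$, $S=2U+V$ and $\bar v=\operatorname{clip}(v;-V,V)$.

We construct continuous piecewise linear functions $\mu_t(s,v)$ and $f_t(s,v)$ for $t=0,\dots,m+2$. They depend on $v$ only through $\bar v$. A point $(s_0,\dots,s_{m+2},u,v)$ is *balanced* if

$$
|\mu_t(s_t,v)-u|\le\eta\ \text{ for all }t,\qquad\Big|\sum_ts_t\Big|\le\eta.
$$

Write $F=\sum_tf_t(s_t,v)$.

The idea is that $s_1,\dots,s_m$ store bits and $-s_0$ records their checksum. At $v=0$, nodes have $F=-1$ and everything else has $F=1$. As $|v|$ grows, each matched pair of nodes merges, disappears, and reappears with $F>0$. Only an unmatched node can pass through $F=0$.

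*Storage.* Set $\mu_{m+1}=s-\bar v$, $\mu_{m+2}=s+\bar v$ and $f_{m+1}=f_{m+2}=0$. For $1\le j\le m$, set

$$
\mu_j=\sigma_j\min\{r,\ \omega\Omega_j+\max\{g_j-r,\ r-\Omega_j\}\},\qquad r=\sigma_js.
$$

The gaps $g_j\in[8\rho W,|w_j|]$ and the lift $\omega\in[0,1]$ will vary with $v$. When $\omega=0$ the graph has three branches, numbered $0,1,2$, on which

$$
s=\mu_j,\qquad s=\sigma_jg_j-\mu_j,\qquad s=\sigma_j\Omega_j+\mu_j. \tag{8}
$$

On branches 0 and 1 we have $\sigma_j\mu_j\le g_j/2$. When $\omega=1$ we have $\mu_j=s$.

*Tests.* For $P\subseteq Q$, let $\chi_P(c)=\operatorname{clip}(8\operatorname{dist}(c,P)-3;-1,1)$, with $\chi_\emptyset=1$. Within $1/4$ of an integer, $\chi_P$ equals $-1$ if that integer is in $P$, and $1$ otherwise. For $\omega=0$, define

$$
\operatorname{test}_{j,P}(s)=\begin{cases}\chi_P(-\mu_j/\rho)&\text{on branch }0,\\ \chi_P(-\mu_j/\rho+w_j-\sigma_jg_j)&\text{on branch }1,\\ 1&\text{on branch }2.\end{cases}
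$$

Where two branches meet, $|\mu_j|/\rho\ge4W$ and both formulas give $1$. So the test is continuous and piecewise linear in $(s,g_j)$.

*Dependence on $v$.* The *standard setting* for $P$ is

$$
g_j=|w_j|,\quad\omega=0,\quad\mu_0=\rho s,\quad f_0=\chi_P(-s),\quad f_1=\dots=f_m=0.
$$

At $v=0$ use the standard setting for $Q$. Each move below takes one unit of $|v|$. To *fade* $f$ to $f'$ is to use $f+\operatorname{clip}(f'-f;-\tau\|f'-f\|,\tau\|f'-f\|)$ as $\tau$ goes from $0$ to $1$. This is piecewise linear and stays between $f$ and $f'$.

Use $J=J^+$ for $v>0$ and $J=J^-$ for $v<0$. On each side, run through *slots* $j=1,\dots,m$. Slot $j$ leads from the standard setting for the current set $P$ to that for $P'=P\setminus J^{-1}(j)$. Let

$$
E=\{c:\ c\in J^{-1}(j),\ c+w_j\in J^{-1}(j)\},\qquad\beta(s)=\tfrac12(1-\chi_E(-s)).
$$

For $e=\pm1$, the sequence $\operatorname{Open}(P,e)$ consists of five moves:

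1) Fade $f_j$ to $\operatorname{test}_{j,P}$.
2) Fade $f_0$ to $0$.
3) Decrease $g_j$ linearly to $8\rho W$, keeping $f_j=\operatorname{test}_{j,P}$.
4) Fade $f_0$ to $2e\beta$.
5) Fade $\mu_0$ to $\rho(s+7W\sigma_j\beta(s))$.

The slot begins with $\operatorname{Open}(P,-1)$. A *middle move* then fades $f_0$ to $2\beta$ and $f_j$ to $\operatorname{test}_{j,P'}$. The slot ends with $\operatorname{Open}(P',1)$ run backwards.

After the last slot, $P=J^{-1}(0)$. Three closing moves remain on each side.

- For $v>0$: fade $f_0$ to $1$, raise $\omega$ linearly to $1$, and wait one unit.
- For $v<0$: fade all of $f_1,\dots,f_m$ to $\operatorname{clip}(8\sigma_js-2;0,2)$, fade $f_0$ to $-1$, and raise $\omega$ linearly to $1$.

All these functions have polynomially many pieces, computable in polynomial time.

**Lemma 6.1:** At a balanced point, $|s_t|\le S$ for all $t$. If $v\ge V$ then $F=1$, and if $v\le-V$ then $F=-1$. If $|F|<1$, a solution of the checksum instance can be found from $(s_t)$ in polynomial time.

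**Proof:** We have $|s_0-\mu_0/\rho|\le7W$, $|s_j-\mu_j|\le\Omega_j$ for $1\le j\le m$, and $s_{m+1}+s_{m+2}=\mu_{m+1}+\mu_{m+2}$. Summing gives

$$
\frac{|u|-\eta}\rho\le\Big|\frac{\mu_0}\rho+\sum_{t\ge1}\mu_t\Big|\le7W+\sum_j\Omega_j+\eta.
$$

Hence $|\mu_t|\le\rho U=1/(100T)$ for all $t$, and so $|s_t|\le S$.

Suppose first that $\omega=0$. Let $\xi_j$ be the branch of $s_j$. Give the three branches the values $0$, $w_j$ and $\sigma_j\Omega_j$, and let the integer $c$ be the sum of these values over $j$. If some $\xi_j=2$, the largest such index dominates and $|c|>2W$. Thus $c\in Q$ exactly when $\xi$ is a node. By (8),

$$
\Big|s_0+c-\sum_{j:\,\xi_j=1}(w_j-\sigma_jg_j)\Big|\le0.02.
$$

In slot $j$, put $c'=c-w_j$ if $\xi_j=1$, and $c'=c$ otherwise. The estimate has three consequences.

(i) If all gaps are full, then $\chi_P(-s_0)=\chi_P(c)\in\{-1,1\}$.

(ii) If $g_j=8\rho W$, then $\beta(s_0)$ is $1$ for $c'\in E$ and $0$ otherwise.

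(iii) If $\mu_0=\rho s_0$, then $\mu_j/\rho$ is within $0.02$ of $s_0$. So $\operatorname{test}_{j,P}(s_j)=\chi_P(c)$, and likewise for $P'$.

*Moves 1–3.* Here $f_0$ and $f_j$ lie between $0$ and a common value $\pm1$, and one of them equals that value. So $|F|\ge1$.

*Moves 4–5.* If $c'\notin E$, then $f_0=0$ and $\mu_0=\rho s_0$, so $F=\pm1$ by (iii). If $c'\in E$, then $c\in P\setminus P'$. In move 4 this gives $f_j=e$ and $ef_0\ge0$, in both halves of the slot. In move 5, $f_0=2e$ and $|f_j|\le1$. In each case $|F|\ge1$.

*The middle move.* Suppose $c'\in E$. Then $\xi$ is a node and $|s_0|\le2W$. Hence $\sigma_j\mu_0\ge5\rho W$, while $\sigma_j\mu_j\le g_j/2=4\rho W$. This contradicts balance.

So $c'\notin E$, and $F$ lies between $\chi_P(c)$ and $\chi_{P'}(c)$. If $|F|<1$, these differ, so $\xi$ is a node with $J(c)=j$. It is unmatched because $c'\notin E$. On side $-$ it is nonzero because $J^-(0)=0$. Thus it is a solution.

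*Closing moves for $v>0$.* In the first, $F=1$ unless $\xi$ is a node with $J^+(c)=0$, which is a solution. Afterwards $F=1$.

*Closing moves for $v<0$.* In the first, $F=-1$ if $\xi=0$. If $\xi\ne0$, then either $F\ge1$ or $\xi$ is a node with $J^-(c)=0$, again a solution.

In the last two moves, for any $\omega$, the formula for $\mu_j$ shows that $|s_j|\le0.01$ or $\sigma_js_j\ge0.99$. So each $f_j$ is $0$ or $2$. If all are $0$ then $F=-1$, and otherwise $F\ge1$. At $\omega=1$ we have $s_j=\mu_j$, so $F=-1$.

Whenever $|F|<1$, then, $\xi$ is a solution. For all indices $l$ except possibly one, $\xi_l=1$ exactly when $|s_l|>1/2$. It suffices to check $m+1$ candidates. $\square$

### C. Hardness of the Market Equilibrium Problem

Seller 1's inventory constraint will enforce $\sum s_t\approx0$, and seller 2's will enforce $F\approx0$. The functions $\mu_t$ are not monotone, whereas demand must be concave. A change of variables involving both sellers' prices removes this obstacle.

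**Theorem 6.1:** Finding an $\epsilon$-equilibrium of a nearly linear two-seller market with piecewise quadratic demand is PPAD-hard, when $T$ is part of the input and $\epsilon$ is given in binary. This holds even if every revenue function $p_ih_i^t(p_i,p_{-i})$ is supermodular. The reduction from End-of-Line has $T=O(N)$ and $\log(1/\epsilon)=O(N)$.

**Proof:** *The template.* Let $\Lambda\ge1$ bound the slopes of all $\mu_t$ and $f_t$ in each variable. Put $k_t=T$ for $t\le m$, $k_{m+1}=T/2$ and $k_{m+2}=3T/2$. Define

$$
Y_t(x,v)=v+k_t\operatorname{clip}(x;-S,S)+\frac{f_t(x,v)}{2\Lambda}.
$$

Its slope in $v$ lies in $[\frac12,\frac32]$. Its slope in $x$ is at least $2$ for $|x|<S$. For $|x|>S$ that slope is zero, since $f_t$ does not vary with $x$ there.

Solving $y=Y_t(x,v)$ for $v$ gives a piecewise linear function $\nu_t(x,y)$, increasing in $y$. Its slope in $x$ is at most $-1$ for $|x|<S$ and zero for $|x|>S$. Put

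$$
\psi_t(x,v)=\mu_t(x,v)-2\Lambda\bar v,\qquad G_1^t=\psi_t(x,\nu_t(x,y)),\qquad G_2^t=\nu_t(x,y).
$$

The slope of $\psi_t$ in $v$ is at most $-\Lambda$ for $|v|<V$, and zero for $|v|>V$. Its slope in $x$ is at least $-\Lambda$, and is positive if $|x|>S$ or $|v|>V$. By the chain rule on each piece, $G_1^t$ is nondecreasing in $x$. Thus each $G_i^t$ is nondecreasing in seller $i$'s variable and nonincreasing in her rival's.

The functions $G_1^0-\rho x$, $G_1^t-x$ for $t\ge1$, and $G_2^t-y$ are bounded in absolute value by some $B$. Set $R=B+2$ and $X=(R+B)/\rho$. Let $\Phi_i^t$ be the integral of $\operatorname{clip}(G_i^t;-R,R)$ in seller $i$'s variable, starting from $0$. Outside $[-X,X]$ the integrand is $\pm R$ whatever the rival's price, so $\Phi_i^t$ is Lipschitz. It is quadratic on each of polynomially many polygons. We therefore have a template, and we take its market at scale $\delta$.

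Both $h_i^t$ and $\partial h_i^t/\partial p_i=-1-\delta^2\operatorname{clip}(G_i^t;-R,R)$ are nondecreasing in $p_{-i}$. Hence revenue is supermodular.

*Decoding.* Let $\epsilon=\delta^{10}$, and let $x,y$ be the scaled prices of an $\epsilon$-equilibrium. By Lemma 4.1, each is within $2\delta^2$ of the best response to the other. Then (4) gives $\|x\|,\|y\|\le2X$. The two equations (3) give

$$
\sum_tx_t=O(\delta^2),\qquad\sum_ty_t=O(\delta^2).
$$

Lemma 4.2 also gives numbers $\lambda_i$ with $\operatorname{clip}(G_i^t;-R,R)=\lambda_i+O(\delta)$ at $(x_t,y_t)$, for all $t$.

Each seller has a period with scaled price at most $1$, where $G_i^t\le R-1$. She also has one with scaled price at least $-1$, where $G_i^t\ge1-R$. So the clipping is inactive in every period.

Put $v=\lambda_2$ and $u=\lambda_1+2\Lambda\bar v$. Then

$$
\mu_t(x_t,v)=u+O(\delta),\qquad y_t=Y_t(x_t,v)+O(\delta).
$$

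For small $\delta$, the point $(x,u,v)$ is balanced. In particular $|x_t|\le S$. Since $x_{m+1}-x_{m+2}=2\bar v+O(\delta)$, summing the $y_t$ gives

$$
T(v-\bar v)+\frac F{2\Lambda}=O(\delta).
$$

If $|v|\ge V$, Lemma 6.1 makes the left side at least $1/(2\Lambda)$ in absolute value, which is impossible. So $v=\bar v$ and $|F|<1$. Lemma 6.1 and Proposition 6.1 now solve End-of-Line.

All constants used, including $1/\eta$, are $2^{O(N)}$. So $\delta=2^{-cN}$ suffices for a constant $c$ depending only on $\theta$ and $\kappa$. $\square$

In particular, an algorithm with running time $\operatorname{poly}(\text{input length})\cdot(1/\epsilon)^{o(1)}$ would solve End-of-Line in time $2^{o(N)}$.

### D. Computation at Moderate Accuracy

A polynomial dependence on $1/\epsilon$ is achievable. The method is the dynamic program familiar from aggregative games; see, for example, [2].

**Proposition 6.2:** Every nearly linear market has an equilibrium. An $\epsilon$-equilibrium can be computed in time polynomial in the input length and $1/\epsilon$.

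**Proof:** The conditions that each price maximize $(p-\ell)h^t$ and that total demand be $3T$ are preserved under limits. By (2), they characterize the best response. So best responses are continuous, and Brouwer's theorem gives an equilibrium.

Place prices and multipliers on grids of mesh $\gamma$, and round demands to multiples of $\gamma$. For each grid pair $(\ell_1,\ell_2)\in[0,2]^2$ and each period, list the grid price pairs at which neither seller can raise $(p_i-\ell_i)h_i^t$ by more than $c\gamma$ with another grid price. Here $c$ is a large absolute constant.

Now seek one listed pair per period such that both rounded demand totals are within $cT\gamma$ of $3T$. A dynamic program does this by recording the $O((T/\gamma)^2)$ possible pairs of partial totals. Rounding an exact equilibrium and its multipliers shows that the search succeeds for some $(\ell_1,\ell_2)$.

At the prices found, let each seller serve her demand until her inventory runs out. The first inequality in (2) shows that she is within $O(T\gamma)$ of her optimum. Take $\gamma$ to be a small constant times $\epsilon/T$. $\square$

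## VII. Numerical Example

The effect of a kink is visible with two periods. Let $C_1=C_2=6$, let prices lie in $[3,5]$, and in both periods take

$$
h_i=3-q_i+0.1\,q_{-i}-0.002\,|q_i-q_{-i}|.
$$

All the conditions of [17] hold, with $\mathcal A=0.998$ and $\mathcal L=0.102$.

Suppose the rival posts $(4+s,4-s)$ with $|s|\le0.002$. A seller who copies these prices sells exactly $6$ units. At a common price $4+q$, the superdifferential of $(p-1)h_i$ is the interval with center $-1.9q$ and radius $0.002(3+q)$. It contains $0$ for $q=\pm s$. By (2), copying is her unique best response.

Every such $s$ therefore gives an equilibrium. If the sellers start from $(4.002,3.998)$ and $(3.998,4.002)$, the learning algorithm exchanges their prices forever. Thus Theorems 4.3 and 5.1 of [17] do not hold for all demand functions satisfying their stated conditions. Theorem 5.1 above shows that no decidable replacement for those conditions can characterize global convergence.
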